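# Stochastic differential games with controlled boundary costs and Isaacs equations with Neumann–Ventcel conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum games for a possibly degenerate diffusion reflected in a bounded domain. The payoff solves a generalized backward stochastic differential equation (GBSDE), and the same controls enter the running cost and the boundary cost. We show that the Neumann condition stated for these games by Xiao and Tian can fail, and we find the condition that replaces it. Under regularity and structure assumptions at the boundary, the lower value is continuous, satisfies the strong dynamic programming principle, and is the unique viscosity solution of the corrected problem. For progressively measurable controls and normal reflection, we assume that near each boundary point either the normal noise vanishes for all controls, or the boundary cost takes its max-min value whenever that noise vanishes. For step controls, the players may also steer the reflection and switch the normal noise on and off, provided that this noise satisfies a relative Lipschitz condition along the boundary. Without a structure assumption the value can be discontinuous.

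## 1. Introduction

The subject of this paper is a zero-sum game in which two players control a diffusion kept in a bounded domain by reflection. The payoff is recursive, and part of it is paid in proportion to the amount of reflection. We want to know which boundary value problem the value function solves when this boundary cost is controlled and the diffusion may degenerate.

Fleming and Souganidis [1989] characterized the values of stochastic differential games by Isaacs equations, and Buckdahn and Li [2008] did so for recursive payoffs. The link between reflection and Neumann conditions in the viscosity sense goes back to Lions [1985], and Pardoux and Zhang [1998] introduced GBSDEs to treat nonlinear conditions. Li and Tang [2015] solved the recursive problem for one player and an uncontrolled boundary cost. Control of the reflection by one player was studied by Bouchard [2008] and Biswas et al. [2017].

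The game with a controlled boundary cost was introduced by Xiao and Tian [2017]; we refer throughout to the version of May 2017. Buckdahn, Li and Li [2026] extended it to random coefficients, with uniqueness in a one-dimensional, linear, nondegenerate setting.

Let $\mathcal O=\{\phi>0\}$, with inward unit normal $\nabla\phi$. The state and the payoff solve
$$dX_s=b\,ds+\sigma\,dB_s+\gamma\,d\eta_s,\qquad X_t=x,\quad X_s\in\overline{\mathcal O},\tag{1}$$
$$-dY_s=g(s,X_s,Y_s,Z_s,u_s,v_s)\,ds+f(s,X_s,Y_s,u_s,v_s)\,d\eta_s-\langle Z_s,dB_s\rangle,\qquad Y_T=\Phi(X_T).\tag{2}$$
Here $b,\sigma,\gamma$ are evaluated at $(s,X_s,u_s,v_s)$. The process $\eta$ is continuous and nondecreasing, starts from zero, and grows only when $X_s\in\partial\mathcal O$. The lower value is
$$W(t,x)=\operatorname*{ess\,inf}_\beta\operatorname*{ess\,sup}_uY_t^{t,x;u,\beta[u]},$$
where $\beta$ runs over the nonanticipative strategies of player II. For a smooth function $\varphi$ put
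$$G^{u,v}[\varphi]=\partial_t\varphi+\tfrac12\operatorname{Tr}(\sigma\sigma^*D^2\varphi)+\langle b,\nabla\varphi\rangle+g(t,x,\varphi,\sigma^*\nabla\varphi,u,v),$$
$$F^{u,v}[\varphi]=\langle\gamma,\nabla\varphi\rangle+f(t,x,\varphi,u,v),\qquad H=\max_u\min_vG^{u,v},\qquad N=\max_u\min_vF^{u,v}.$$

For $\gamma=\nabla\phi$ and arbitrary degenerate $\sigma$, Xiao and Tian state that $W$ is the unique viscosity solution of $H[W]=0$ with the boundary condition $N[W]=0$. Their proof uses one control that is good for $G$ and for $F$ at the same time. Such a control need not exist, and the statement is false in this generality (Example 14). Buckdahn, Li and Li use instead the operators $\max_u\min_v(G\vee F)$ and $\max_u\min_v(G\wedge F)$. In the same example the corresponding Markovian inequalities have infinitely many solutions.

The correct condition involves the normal noise and the normal drift,
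$$\kappa=\sigma^*\nabla\phi,\qquad m=\tfrac12\operatorname{Tr}(\sigma\sigma^*D^2\phi)+\langle b,\nabla\phi\rangle.$$
Write $m^\pm=\max(\pm m,0)$. At a boundary point define
$$\Gamma=\sup_{u}\ \sup_{\ell\ge0}\ \inf_v\ \Gamma_\ell^{u,v},\qquad
\Gamma^{u,v}_\ell=\begin{cases}F^{u,v}-\ell&\text{if }\kappa\ne0,\\ G^{u,v}-\ell m^++m^-\,(F^{u,v}\wedge\ell)&\text{if }\kappa=0.\end{cases}\tag{3}$$
If $\kappa$ never vanishes, then $\Gamma=N$. Otherwise $\Gamma$ involves the time derivative and tangential second derivatives, so it is of Ventcel type. The parameter $\ell$ accounts for the ability of player II to make the state oscillate near the boundary. The more obvious operator $\max_u\min_v(G+m^-F)$ gives the wrong answer even when $\sigma=0$ (Example 15).

Our main result, Theorem 11, assumes that the lateral boundary is covered by two relatively open sets. On $\Sigma_0$ the reflection is normal. Near $\Sigma_1$ the data are Lipschitz also in time, $\phi$ is $C^3$, and $\kappa$ satisfies the structure condition (5) below. The theorem gives the strong dynamic programming principle (DPP) and shows that $W$ is the unique viscosity solution of
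$$H[W]=0\ \text{ in }[0,T)\times\mathcal O,\qquad N[W]=0\ \text{ on }\Sigma_0,\qquad\Gamma[W]=0\ \text{ on }\Sigma_1,\qquad W(T,\cdot)=\Phi.\tag{4}$$
It holds in two frameworks.

- The first is the game of Xiao and Tian, with progressive controls and normal reflection. We require $\kappa=0$ on $\Sigma_1$, and $f=\max_u\min_vf$ on $\Sigma_0$ whenever $\kappa=0$.
- The second has countably valued step controls, with $f$ uncontrolled on $\Sigma_0$. On $\Sigma_1$ both players control $f$ and the oblique direction $\gamma$, and $\kappa$ may vanish for some controls and not for others.

We need neither differentiability of $f$, nor Lipschitz continuity of $\Phi$, nor that $g$ be nondecreasing in $y$. Some restriction on $\kappa$ is necessary, because $W$ can otherwise be discontinuous (Example 16). We do not treat progressive controls with a general $f$ when $\kappa$ vanishes for only some controls.

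The proof encloses $W$ between piecewise smooth barriers. This is a variant of Perron's method (Ishii [1987]) in the spirit of Sîrbu [2014]. For one player and first-order equations, related effective boundary conditions appear in Imbert and Monneau [2017] and Barles and Chasseigne [2018]. The comparison results of Barles and Chasseigne [2024] for Ventcel conditions require normal coercivity or ellipticity, and strict monotonicity in the normal derivative. Problem (4) need not have these properties, so we prove the comparison theorem that it requires.

Section 2 contains the assumptions and two basic lemmas. Section 3 studies $\Gamma$ and constructs the responses of player II at the boundary. Section 4 proves dynamic programming inequalities, and Section 5 proves the main theorem. The examples are in Section 6.

## 2. Preliminaries

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_s)$, and let $U,V$ be compact metric spaces. The set $\mathcal O=\{\phi>0\}\subset\mathbf R^n$ is bounded and connected, with $\phi\in C^2(\mathbf R^n)$, $\partial\mathcal O=\{\phi=0\}$ and $|\nabla\phi|=1$ on $\partial\mathcal O$.

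Put $Q=[0,T]\times\overline{\mathcal O}$ and $\Sigma=[0,T]\times\partial\mathcal O$. We write $P=(t,x)$ and $P_s=(s,X_s)$. Neighbourhoods are relative to $Q$. Constants in the following assumptions do not depend on $(u,v)$.

**(H1)** The functions $b,\sigma,\gamma$ are continuous on $Q\times U\times V$ and $K$-Lipschitz in $x$, and $\langle\gamma,\nabla\phi\rangle=1$ on $\Sigma$.

**(H2)** The functions $\Phi,g,f$ are continuous, $g-Ky$ and $f-Ky$ are nonincreasing in $y$, and
$$|g(P,y,0)|+|f(P,y)|\le K(1+|y|),$$
$$|g(t,x,y,z)-g(t,x',y,z')|\le K\big(|x-x'|(1+|z|)+|z-z'|\big).$$

**(H3)** $\Sigma=\Sigma_0\cup\Sigma_1$, where both sets are open in $\Sigma$ and either may be empty. On $\Sigma_0$, $\gamma=\nabla\phi$. Each point of $\Sigma_1$ has a neighbourhood in which $\phi$ is $C^3$, the Lipschitz conditions in $x$ of (H1) and (H2) hold in $(t,x)$, and
$$\kappa=\nu+\phi\,\varsigma,\qquad|\nu(P,u,v)-\nu(P',u,v)|\le K|\nu(P,u,v)|\,|P-P'|,\tag{5}$$
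with $\varsigma$ bounded by $K$ and $K$-Lipschitz in $P$.

By (5), the compact set $D=\{(u,v):\kappa(P,u,v)=0\}$ is locally constant in $P\in\Sigma_1$. For $(u,v)\in D$ we have $|\kappa|\le K\phi$ near $P$. Let $\bar f=\max_u\min_vf$. We work in one of two frameworks.

**(P)** Controls are progressively measurable processes with values in $U$ or $V$. Moreover $\gamma=\nabla\phi$, $\nu=0$ in (5), and $f(P,\cdot,u,v)=\bar f(P,\cdot)$ whenever $P\in\Sigma_0$ and $\kappa(P,u,v)=0$.

**(S)** Controls are adapted, countably valued processes whose paths are right-continuous step functions with finitely many jumps. Moreover $\gamma(\cdot,u,v)\in C^{1,2}$ for each $(u,v)$, and $f$ does not depend on $(u,v)$ on $\Sigma_0$.

We write $u\equiv u'$ for equality $d\mathbf P\,ds$-a.e. A strategy $\beta$ maps controls of player I to controls of player II in such a way that, for every stopping time $S$, the relation $u\equiv u'$ on $[t,S]$ implies $\beta[u]\equiv\beta[u']$ on $[t,S]$. This is the definition used by Xiao and Tian. Since $d\eta$ may charge Lebesgue null sets, (2) is computed from the processes themselves and not from their equivalence classes.

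**Remark 1.** In (P) one can take $\Sigma_0=\Sigma$ if $f$ is uncontrolled, whatever $\sigma$ is. The same choice works for every $f$ if $\kappa$ never vanishes on $\Sigma$.

Condition (5) holds with $\varsigma=0$ if $\kappa$ is Lipschitz and does not vanish on $\Sigma$. If $\kappa$ is $C^{1,1}$ in $P$ uniformly in the controls, it also holds in each of these cases:

- $\kappa=0$ on $\Sigma$, which includes deterministic games;
- $U$ and $V$ are finite and $D$ is locally constant;
- $n=1$ and $\sigma$ does not depend on time.

To see this, flatten the boundary and take for $\nu$ the boundary value of $\kappa$.

In (P), equation (1) has a unique strong solution by Lions and Sznitman [1984] and Marín-Rubio and Real [2004]. For constant controls the same holds with a $C^{1,2}$ oblique field (Dupuis and Ishii [1993]; Lundström and Önskog [2019, Theorem 2.7]). Restarting at the jump times gives the solution in (S).

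By Pardoux and Zhang [1998] and Lemma 2(i), equation (2) has a unique solution on $[t,\tau]$ for every stopping time $\tau\le T$ and bounded $\mathcal F_\tau$-measurable terminal value $\xi$. The solution is square integrable with every weight $e^{\lambda\eta}$. We denote its initial value by $\mathcal Y^{u,v}_{t,\tau}[\xi]$.

We also use the Skorokhod problem on the half-line. For a bounded drift $\mu$, its solution is $z=z_0+\int_0^\cdot\mu+\eta$, with regulator $\eta_s=\sup_{r\le s}(z_0+\int_0^r\mu)^-$. The function $z$ is Lipschitz, so $\dot z=0$ a.e. on $\{z=0\}$. Hence $\mu\le0$ a.e. on that set, and $\dot\eta=\mu^-\mathbf 1_{\{z=0\}}$. For two drifts and the same $z_0$,
$$|\eta^1_h-\eta^2_h|\le\sup_{r\le h}\Big|\int_0^r(\mu^1-\mu^2)\Big|,\qquad\int_0^h|\dot\eta^1-\dot\eta^2|\le\int_0^h|\mu^1-\mu^2|.\tag{6}$$
The second bound follows from $|\dot\eta^1-\dot\eta^2|+\frac d{ds}|z^1-z^2|\le|\mu^1-\mu^2|$ a.e., which one checks separately on $\{z^1>z^2\}$, $\{z^1<z^2\}$ and $\{z^1=z^2\}$.

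**Lemma 2.** *Let $m_s,\kappa_s$ be the values of $m,\kappa$ along a solution of (1).*

*(i) Uniformly in the controls and in the stopping time $\tau$,*
$$\mathbf E[e^{\lambda\eta_T}\mid\mathcal F_t]\le C_\lambda,\qquad\mathbf E\Big[\sup_{\tau\le s\le(\tau+h)\wedge T}|X_s-X_\tau|^2\Bigm|\mathcal F_\tau\Big]\le Ch.$$

*(ii) Suppose that $|\kappa_s|\le K\phi(X_s)$ on a stochastic interval. There is a positive continuous process $\mathcal E$ on that interval, starting from $1$, such that $(\phi(X)/\mathcal E,\int d\eta/\mathcal E)$ solves the Skorokhod problem with drift $m/\mathcal E$. In particular, $d\eta_s=m_s^-\mathbf 1_{\partial\mathcal O}(X_s)\,ds$ there.*

*(iii) $\kappa_s=0$ holds $d\mathbf P\,ds$-a.e. on $\{X_s\in\partial\mathcal O\}$.*

*Proof.* We have $d\phi(X)=m\,ds+\langle\kappa,dB\rangle+d\eta$. Skorokhod's formula bounds $\eta_s-\eta_\tau$ by $\sup_{\tau\le r\le s}|\int_\tau^r(m\,ds+\langle\kappa,dB\rangle)|$. The coefficients are bounded, so (i) follows.

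For (ii), let $\mathcal E$ be the stochastic exponential of $\int\langle\kappa/\phi(X),dB\rangle$, with $0/0=0$. Itô's formula gives $d(\phi(X)/\mathcal E)=(m\,ds+d\eta)/\mathcal E$. Part (iii) is the occupation times formula for $\phi(X)$. ∎

By (i), a displacement of a given size takes at least a fixed time with conditional probability at least $1/2$. Successive displacements of that size therefore cannot accumulate before $T$.

**Lemma 3.** *Fix controls, and write $g_s,f_s$ for the generators along the state. Let $\Upsilon$ be càdlàg and adapted, and let $\zeta$ be progressive, both bounded by $L$. Suppose that*
$$R_s=\Upsilon_s+\int_t^sg_r(\Upsilon_r,\zeta_r)\,dr+\int_t^sf_r(\Upsilon_r)\,d\eta_r-\int_t^s\langle\zeta_r,dB_r\rangle$$
*satisfies $R_s-R_r\le\varepsilon\le1$ for all $r\le s$. If $\xi\le\Upsilon_\tau+\varepsilon$, then*
$$\mathcal Y^{u,v}_{t,\tau}[\xi]\le\Upsilon_t+\omega_L(\varepsilon),$$
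*where the modulus $\omega_L$ depends only on $L$ and the data. If instead $R$ is nondecreasing and $\xi\ge\Upsilon_\tau$, then $\mathcal Y^{u,v}_{t,\tau}[\xi]\ge\Upsilon_t$.*

*Proof.* Let $(Y,Z)$ be the solution with terminal value $\xi$. Put $\rho_s=R_s-\inf_{r\le s}R_r\in[0,\varepsilon]$ and $\Delta=Y-\Upsilon+\rho$. Then
$$d\Delta=-[g_s(Y,Z)-g_s(\Upsilon,\zeta)]ds-[f_s(Y)-f_s(\Upsilon)]d\eta+\langle Z-\zeta,dB\rangle-d\big(\inf_{r\le s}R_r\big),$$
and the last term is nonnegative. On $\{\Delta>0\}$ the two brackets are at most $K\Delta+K|Z-\zeta|+\omega(\varepsilon)$ and $K\Delta+\omega(\varepsilon)$. Here $\omega$ is a modulus of continuity of $g,f$ on $\{|y|,|z|\le L+1\}$.

For large $\lambda$, Itô's formula for $e^{\lambda(s+\eta_s)}(\Delta_s^+)^2$ gives
$$(\Delta_t^+)^2\le C(\varepsilon^2+\omega(\varepsilon)^2)\,\mathbf E[e^{\lambda\eta_T}\mid\mathcal F_t].$$
Now apply Lemma 2(i). The second assertion is the symmetric statement with $\varepsilon=0$. ∎

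## 3. The boundary operator and the responses of player II

### 3.1. Properties of the boundary operator

**Lemma 4.** *The following hold at points of $\Sigma_1$.*

*(i) The supremum in (3) may be restricted to $\ell\le\max_{u,v}|F^{u,v}|$. The operator $\Gamma$ is continuous in $(P,\varphi,\partial_t\varphi,\nabla\varphi,D^2\varphi)$.*

*(ii) If $F^{u,v}\le0$ for all pairs and $\Gamma>0$, then $H\ge\Gamma$. If $F^{u,v}>0$ for all pairs and $\Gamma\le0$, then $H\le0$.*

*(iii) If $\Gamma[\varphi](P)>0$, there are $u\in U$ and $\ell,M>0$ such that $\tilde\varphi=\varphi-\ell\phi+M\phi^2$ satisfies*
$$\min_vG^{u,v}[\tilde\varphi](P)>0,\qquad\inf_v\Gamma_0^{u,v}[\tilde\varphi](P)>0.$$

*Proof.* (i) The function $\Gamma^{u,v}_\ell$ is nonincreasing in $\ell$ for $\ell\ge F^{u,v}$. Since $D$ is locally constant, these functions are locally equicontinuous for bounded $\ell$.

(ii) If all $F\le0$, then $\Gamma_\ell\le0$ off $D$ and $\Gamma_\ell\le G$ on $D$. If all $F>0$, then $\Gamma_0=G$ on $D$ and $\Gamma_0\ge\min F>0$ off $D$. Both claims follow.

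(iii) Choose $u,\ell$ with $\inf_v\Gamma_\ell^{u,v}[\varphi]>0$. By continuity we may take $\ell>0$. Direct substitution gives
$$\Gamma_0^{u,v}[\tilde\varphi]=\Gamma_\ell^{u,v}[\varphi],\qquad G^{u,v}[\tilde\varphi]=G^{u,v}[\varphi-\ell\phi]+M|\kappa|^2.$$
Where $\kappa=0$ we have $G^{u,v}[\varphi-\ell\phi]\ge\Gamma_\ell^{u,v}[\varphi]>0$. Since $V$ is compact, a large $M$ works. ∎

For the rest of this section fix $P_0\in\Sigma_1$, $\varphi\in C^{1,2}(Q)$ and $c>0$ with
$$H[\varphi](P_0)<-c,\qquad\Gamma[\varphi](P_0)<-c.\tag{7}$$
Put $\Lambda=\max_{u,v}|F^{u,v}[\varphi](P_0)|$. In the next lemma everything is evaluated at $P_0$.

**Lemma 5.** *For every $u\in U$ there are $\ell\in[0,\Lambda]$ and $v_0,v_1\in V$ with the following properties. The pair $(u,v_1)$ satisfies $G-\ell m<-c$, and if $\ell>0$ it belongs to $D$ and has $m<0$. The pair $(u,v_0)$ satisfies one of:*

*(a) it belongs to $D$, $m<0$, $G+m^-F<-c$, and $\ell=0$;*

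*(b) it belongs to $D$, $m\ge0$, and $G-\ell m<-c$;*

*(c) it does not belong to $D$, and $F-\ell<-c$.*

*Proof.* When $\ell=0$, the inequality $H<-c$ provides $v_1$. So we may assume that no $v$ satisfies the conditions on the pair in (a).

Let $I_0$ be the set of $\ell\in[0,\Lambda]$ for which some $v$ satisfies (b) or (c). Let $I_1$ be the set of those for which some $(u,v)\in D$ has $m<0$ and $G-\ell m<-c$. Both sets are relatively open.

Given $\ell$, choose $v$ with $\Gamma^{u,v}_\ell<-c$. If (b) and (c) fail, then $(u,v)\in D$, $m<0$ and $G+m^-(F\wedge\ell)<-c$. Since (a) is excluded, this forces $\ell<F$ and $\ell\in I_1$. Thus $I_0\cup I_1=[0,\Lambda]$ and $\Lambda\in I_0$.

If $0\in I_0$, take $\ell=0$. Otherwise both sets are nonempty, and connectedness gives $\ell\in I_0\cap I_1$. ∎

### 3.2. Responses to step controls and to progressive controls

**Lemma 6.** *Assume (S) and (7). There is a neighbourhood $\mathcal N$ of $P_0$ with the following property. For every $u\in U$ and $\varepsilon>0$ there are $v_0,v_1\in V$, $\delta>0$ and $\psi\in C^2([0,\infty))$, with $|\psi|\le\varepsilon$ and $|\psi'|\le\Lambda+1$, such that $\tilde\varphi=\varphi+\psi(\phi)$ satisfies*
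$$G[\tilde\varphi]\,ds+F[\tilde\varphi]\,d\eta\le0\tag{8}$$
*on every stochastic interval on which $P_s\in\mathcal N$, $u_s=u$, and one of the following holds:*

- *$v_s=v_1$ and $\phi(X_s)>0$;*
- *$v_s=v_0$, $\phi(X_s)\le\delta$, and the interval starts at the boundary.*

*Proof.* Fix a small $\theta\in(0,1)$. Choose $\mathcal N$ of diameter at most $1/(2K)$, on which (5) holds and on which $G[\varphi],F[\varphi],m$ oscillate by at most $\theta$ for every pair of controls. Below, $C$ does not depend on $u,\theta,\delta$.

Take $\ell,v_0,v_1$ from Lemma 5. Let $\varpi$ be smooth, with $\varpi(0)=0$, $0\le\varpi'\le1$, $\varpi'=1$ on $[0,1]$ and $\varpi'=0$ on $[2,\infty)$. Set
$$\psi(z)=-\ell\delta\,\varpi(z/\delta)+\theta\delta(1-e^{-z/\delta}).$$
Then $-\ell\le\psi'\le\theta$ and $|\psi|+z|\psi'|+z^2|\psi''|\le C\delta$. On $[0,\delta]$ we have $|\psi'+\ell|\le\theta$ and $\psi''\le-\theta/(3\delta)$. As $\delta\to0$,
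$$G[\tilde\varphi]\le G[\varphi]+\psi'm+\tfrac12\psi''|\kappa|^2+K|\psi'||\kappa|+o(1),\qquad F[\tilde\varphi]=F[\varphi]-\ell+\theta\ \text{ on }\Sigma.$$
For pairs in $D$, the two terms containing $\kappa$ are $O(\delta)$.

Consider $v_1$. If $\ell=0$, then $\psi''\le0$ and $|\psi'|\le\theta$. If $\ell>0$, the pair belongs to $D$ and $\psi'm(P_0)\le-\ell m(P_0)$. In both cases $G[\tilde\varphi]\le-c+C\theta+o(1)$ on $\mathcal N$. This gives (8), since $d\eta=0$ in the interior.

Now consider $v_0$ on $\mathcal N\cap\{\phi\le\delta\}$.

- In case (c), $|\kappa|\ge|\nu(P_0)|/2-K\delta$. Hence $G[\tilde\varphi]\to-\infty$ as $\delta\to0$, while $F[\tilde\varphi]\le-c+2\theta$.
- In case (b), and in case (a) with $m(P_0)\ge-\theta$, we have $G[\tilde\varphi]\le-c+C\theta+o(1)$. By Lemma 2(ii), $d\eta\le2\theta\,ds$.
- In case (a) with $m(P_0)<-\theta$, we have $m\le0$ on $\mathcal N$. By Lemma 2(ii) the state stays on the boundary, and the left side of (8) equals $(G+m^-F)[\tilde\varphi]\,ds\le(-c+C\theta+o(1))\,ds$.

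It remains to choose $\theta$ small, independently of $u$, and then $\delta$ small. ∎

A progressive control need not be constant on any interval, so Lemma 6 cannot be used against it. Player II then follows an auxiliary one-dimensional motion, as in the control with a guide of Krasovskii and Subbotin [1988].

**Lemma 7.** *Assume (P) and (7). There is an open neighbourhood $\mathcal N$ of $P_0$ with the following property. Given controls $u,v$ and a stopping time $S$, one can change $v$ after $S$ so that, a.s. on $\{S<T,\ P_S\in\mathcal N\}$,*
$$\int_S^{S+h}\big(G[\varphi]\,ds+F[\varphi]\,d\eta\big)\le0\quad\text{for all sufficiently small }h>0.$$

*Proof.* Here $D=U\times V$. Fix a small $\theta>0$. Choose $\mathcal N$, on which $|\kappa|\le K\phi$, and a finite Borel partition $(U_j)$ of $U$ with points $u_j\in U_j$. We require that, for $P\in\mathcal N$ and $u\in U_j$, the values of $G,F,m$ at $(P,u,v)$ are within $\theta$ of the *frozen* values at $(P_0,u_j,v)$.

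Apply Lemma 5 to each $u_j$. In all cases $G^{u_j,v_1}<-c$. So if $X_S\in\mathcal O$, it is enough to play the corresponding $v_1$ whenever $u_s\in U_j$. We now work on $\{X_S\in\partial\mathcal O\}$ and count time from $S$.

**First step: the guide.** Call $j$ *pure* if (a) holds and $m^{u_j,v_1}\le0$, and *mixed* otherwise. For a mixed $j$ there is $\lambda_j\in[0,1]$ such that the frozen averages over $v_0,v_1$, with weights $\lambda_j,1-\lambda_j$, satisfy $\bar m\ge0$ and $\bar G<-c$. Indeed, take $\lambda_j=0$ in case (a), take $\lambda_j=1$ in case (b) with $\ell=0$, and otherwise choose $\lambda_j$ so that $\bar m=0$. A time $r$ is called pure or mixed according to the index $j$ with $u_r\in U_j$.

Let $\bar z$ solve the Skorokhod problem from $0$ with drift $m^{u_j,v_1}$ at pure times and $\bar m$ at mixed times. At pure times, play $v_0$ if $\bar z_r=0$ and $v_1$ otherwise, and let $\bar G_r,\bar F_r,\bar m_r$ be the resulting frozen values. At mixed times, let $\bar G_r,\bar m_r$ be the averages and put $\bar F_r=0$.

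The drift $\bar m_r$ differs from the drift defining $\bar z$ only on $\{\bar z=0\}$, where both are a.e. nonpositive. Hence $\bar z$ also solves the Skorokhod problem with drift $\bar m_r$. The regulator $\bar\eta$ of this problem has zero derivative at a.e. mixed time, and
$$\bar G_r+\bar F_r\dot{\bar\eta}_r<-c\quad\text{a.e.}\tag{9}$$

**Second step: mixed times.** Let $k$ denote either $\bar F$ or the indicator of the mixed times, extended by zero. Let $k^\delta$ be its moving average over intervals of length $\delta$. Choose a decreasing deterministic sequence $\delta_i\in(0,1)$ with $\mathbf E\|k-k^{\delta_i}\|_{L^1}\le8^{-i}$ for both choices of $k$. Then $\|k-k^{\delta_i}\|_{L^1}=O(4^{-i})$ a.s. Put $e(h)=4^{-i}\delta_i$ for $2^{-i-1}<h\le2^{-i}$.

By subdividing each dyadic interval finely, we obtain Borel sets $E_j$ with
$$\big||E_j\cap[0,h]|-\lambda_jh\big|\le e(h),\qquad0<h\le1.$$
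At a mixed time $r$ with $u_r\in U_j$, play $v_0$ if $\int_0^r\mathbf 1_{U_j}(u_s)\,ds\in E_j$, and $v_1$ otherwise. This defines a progressive control.

**Third step: the estimate.** Let $\hat G,\hat F,\hat m$ be the frozen values along this control, and let $\hat\eta$ be the regulator for the drift $\hat m$. By the choice of $E_j$ and by (6),
$$\Big|\int_0^h(\hat G-\bar G)\Big|+\Big|\int_0^h(\hat m-\bar m)\Big|+|\hat\eta_h-\bar\eta_h|\le Ce(h).$$
Both regulators are Lipschitz. Integration by parts gives, for $2^{-i-1}<h\le2^{-i}$,
$$\Big|\int_0^hk\,d(\hat\eta-\bar\eta)\Big|\le C\|k-k^{\delta_i}\|_{L^1}+Ce(h)/\delta_i=o(h)\quad\text{a.s.}$$
In particular, $d\hat\eta$ gives mass $o(h)$ to the mixed times in $[0,h]$. Since $\hat F=\bar F$ at pure times, (9) yields
$$\int_0^h(\hat G\,dr+\hat F\,d\hat\eta)\le-ch+o(h).$$
Finally, Lemma 2(ii), the second bound in (6) and $\mathcal E_r\to1$ give $\int_0^h|\dot\eta-\dot{\hat\eta}|\le\theta h+o(h)$. The integral in the statement is therefore at most $(-c+C'\theta)h+o(h)$. The constant $C'$ depends only on bounds for $F$ and $m$, so we may take $C'\theta<c$. ∎

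## 4. Stochastic differential games and dynamic programming inequalities

We call $\varphi\in C^{1,2}(Q)$ a *strict supersolution at $P$* if $H[\varphi](P)<0$ and, when $P\in\Sigma$, one of the following holds:

- $P\in\Sigma_0$ and $N[\varphi](P)<0$;
- $P\in\Sigma_1$ and $\Gamma[\varphi](P)<0$.

We call $\varphi$ a *strict subsolution at $P$* if some $u$ satisfies $\min_vG^{u,v}[\varphi](P)>0$ and, when $P\in\Sigma$, one of the following holds:

- $P\in\Sigma_0$ and $N[\varphi](P)>0$;
- $P\in\Sigma_1$ and $\inf_v\Gamma_0^{u,v}[\varphi](P)>0$ for the same $u$.

Both properties persist when $P$ is moved slightly and a small constant is added to $\varphi$.

**Definition 8.** A function $w\in C(Q)$ is an *upper barrier* if $w(T,\cdot)\ge\Phi$ and there are finitely many compact sets $K_i$ covering $Q$, and functions $\varphi_i\in C^{1,2}(Q)$, such that $\varphi_i=w$ on $K_i$, $\varphi_i\ge w$ near $K_i$, and $\varphi_i$ is a strict supersolution at every point of $K_i$. *Lower barriers* are defined with the opposite inequalities and strict subsolutions.

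The minimum of two upper barriers $w,w'$ is an upper barrier: intersect their sets with $\{w\le w'\}$ and $\{w'\le w\}$ respectively. Likewise, the maximum of two lower barriers is a lower barrier.

**Theorem 9.** *Assume (H1)–(H3) and either (P) or (S), and fix $(t,x)\in Q$. Below, $\tau$ is any stopping time in $[t,T]$ and $\xi$ is any bounded $\mathcal F_\tau$-measurable variable.*

*(i) Let $w$ be a lower barrier. For every strategy $\beta$ there is a control $u$ such that $\xi\ge w(P_\tau)$ implies $\mathcal Y_{t,\tau}^{u,\beta[u]}[\xi]\ge w(t,x)$.*

*(ii) Let $w$ be an upper barrier and $\varepsilon>0$. There is a strategy $\beta$ such that, for every control $u$, $\xi\le w(P_\tau)$ implies $\mathcal Y_{t,\tau}^{u,\beta[u]}[\xi]\le w(t,x)+\varepsilon$.*

*Proof.* **First step: localization.** Split the $K_i$ into finitely many smaller compact sets. We may then assume that, for some $r>0$, the closed $r$-neighbourhood of $K_i$ lies in an open set $\mathcal N_i$ on which the inequality between $\varphi_i$ and $w$ holds. We may also assume that each index is of one of two kinds.

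*Kind 0.* The set $\mathcal N_i\cap\Sigma$, possibly empty, lies in $\Sigma_0$. For an upper barrier, $N[\varphi_i]<0$ on this set, and $G^{u,\bar v_i(u)}[\varphi_i]<0$ on $\mathcal N_i$ for a Borel map $\bar v_i:U\to V$. For a lower barrier, $N[\varphi_i]>0$ on this set, and $\min_vG^{u_i,v}[\varphi_i]>0$ on $\mathcal N_i$ for some $u_i$.

*Kind 1.* The set $\mathcal N_i\cap\Sigma$ lies in $\Sigma_1$, and (5) holds on $\mathcal N_i$. For an upper barrier, Lemma 6 or Lemma 7 applies in $\mathcal N_i$. For a lower barrier, some $u_i$ satisfies $\min_vG^{u_i,v}[\varphi_i]>0$ on $\mathcal N_i$ and $\inf_v\Gamma_0^{u_i,v}[\varphi_i]>0$ on $\mathcal N_i\cap\Sigma$.

Along a state process, let $\tau_0=t$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|P_s-P_{\tau_k}|=r$. On $[\tau_k,\tau_{k+1})$ let $i_s$ be the least $i$ with $P_{\tau_k}\in K_i$. Put
$$\Upsilon_s=\varphi_{i_s}(P_s),\qquad\zeta_s=\sigma^*\nabla\varphi_{i_s}(P_s).$$
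Then $\Upsilon_t=w(t,x)$. Between the times $\tau_k$, the process $R$ of Lemma 3 satisfies $dR=G\,ds+F\,d\eta$. For an upper barrier its jumps are nonpositive and $\Upsilon_s\ge w(P_s)$. For a lower barrier both signs are reversed.

Let $\tilde F=N[\varphi_{i_s}]$ when $i_s$ is of kind 0, and $\tilde F=F[\varphi_{i_s}]$ when it is of kind 1. Define
$$A_s=\int_t^s(G\,dr+\tilde F\,d\eta).$$
In (S) we have $\tilde F=F$ on the boundary.

In (P), let $E$ be a progressive $d\mathbf P\,ds$-null set that carries the singular part of $d\mathbf P\,d\eta$. By Lemma 2(ii), we may assume that $i_s$ is of kind 0 on $E$. By Lemma 2(iii) and (P), $F=\tilde F$ holds $d\eta$-a.e. outside $E$. This remains true when the controls are replaced by equivalent ones, which changes none of $X,\eta,A$.

**Second step: proof of (i).** Start from the constant control $u_{i_t}$ and play against $\beta$. At $\tau_1$ change it to $u_{i_{\tau_1}}$, and continue inductively. By nonanticipativity, each change leaves the earlier state unchanged. By Lemma 2(i), there are a.s. finitely many changes. We obtain a step control with $u_s=u_{i_s}$ along the state generated by $(u,\beta[u])$.

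The process $A$ is nondecreasing. This is clear for indices of kind 0. For kind 1 and pairs outside $D$, both $G$ and $F=\Gamma_0$ are positive. For kind 1 and pairs in $D$, use Lemma 2(ii) and $\Gamma_0=\min(G,G+m^-F)$.

In (P), replace $u$ on $E$ by a measurable maximizer of $\min_vf(P_s,\Upsilon_s,\cdot,v)$. The response of $\beta$ changes only on a null set, and now $F\ge\tilde F$ on $E$. In both frameworks $R$ is nondecreasing, and Lemma 3 proves (i).

**Third step: proof of (ii) in (S).** Divide $[t,T]$ into the successive periods on which $(i_s,u_s)$ is constant. For an index of kind 0, play $\bar v_i(u_s)$.

If the index in the $k$-th period is of kind 1, apply Lemma 6 with $2^{-k-1}\varepsilon$ in place of $\varepsilon$. The choices in that lemma are fixed in advance for each $(i,u,k)$. Play $v_1$ until the boundary is reached, then $v_0$ until $\phi(X)=\delta$, and repeat until the period ends. By Lemma 2(i), the switching times do not accumulate. This feedback rule therefore defines a strategy.

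In the definitions of $\Upsilon$ and $\zeta$, replace $\varphi_i$ by $\varphi_i+\psi(\phi)$ during these periods. Then $R$ is nonincreasing within each period, and its upward jumps add up to at most $\varepsilon$. Also $\Upsilon_s\ge w(P_s)-\varepsilon$ and $\Upsilon_t\le w(t,x)+\varepsilon$. The bounds on $\Upsilon,\zeta$ do not depend on $\varepsilon\le1$. Since $\varepsilon$ is arbitrary, Lemma 3 gives (ii).

**Fourth step: proof of (ii) in (P).** Say that $v$ is *good for $u$ up to $S$* if a.s. $A_s-A_r\le\varepsilon$ for $t\le r\le s\le S$. This depends only on the equivalence classes of $u,v$ on $[t,S]$. It is preserved under countable suprema of $S$, because $A$ is continuous.

A control that is good up to $S$ can be changed after $S$ so as to be good up to $T$. To see this, use $\bar v_i$ or Lemma 7, according to the value of $i_S$, to obtain $A_{S+h}\le A_S$ for small $h$. By continuity, the new control is good up to a stopping time that exceeds $S$ on $\{S<T\}$.

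Now order the extensions $(v',S')$ of $(v,S)$ by extension. A chain has a countable cofinal subset, as one sees from the numbers $\mathbf E[S']$. Pasting along this subset gives an upper bound. By Zorn's lemma there is a maximal extension, and it has $S'=T$.

We next select good controls nonanticipatively, following an idea of Cardaliaguet and Plaskacz [2000]. By Zorn's lemma there is a maximal nonanticipative map $\beta$, defined on a set $\mathcal U'$ of controls, such that each $\beta[u']$ is good for $u'$ up to $T$. Suppose that $u\notin\mathcal U'$. Put
$$S(u')=\inf\Big\{s:\int_t^s\mathbf 1_{\{u_r\ne u'_r\}}dr>0\Big\}\wedge T,\qquad S=\operatorname*{ess\,sup}_{u'\in\mathcal U'}S(u')=\sup_kS(u^k)$$
for a suitable sequence $u^k\in\mathcal U'$. If $\mathcal U'$ is empty, take $S=t$.

The controls $\beta[u^k]$ and $\beta[u^l]$ agree on $[t,S(u^k)\wedge S(u^l)]$. Hence some $v$ agrees with each $\beta[u^k]$ on $[t,S(u^k)]$. This $v$ is good for $u$ up to $S$, and we extend it to be good up to $T$. For any $u'\in\mathcal U'$ we have $v\equiv\beta[u']$ on $[t,S(u')\wedge S(u^k)]$ for every $k$, and therefore on $[t,S(u')]$. Setting $\beta[u]=v$ contradicts maximality. So $\beta$ is defined on all controls.

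Finally, replace each $\beta[u]$ on its set $E$ by a measurable minimizer of $f(P_s,\Upsilon_s,u_s,\cdot)$. The result is still a strategy, and $F\le\tilde F$ holds $d\eta$-a.e. Thus $R_s-R_r\le\varepsilon$ for $r\le s$, and Lemma 3 gives (ii). ∎

## 5. Viscosity solutions of the Isaacs equation

**Definition 10.** A bounded upper semicontinuous function $w$ on $Q$ is a *viscosity subsolution* of (4) if $w(T,\cdot)\le\Phi$ and the following holds. Whenever $\varphi\in C^{1,2}(Q)$ and $w-\varphi$ has a local maximum equal to zero at $P=(t,x)$ with $t<T$,
$$H[\varphi]\ge0\ \text{ if }P\notin\Sigma,\qquad(H\vee N)[\varphi]\ge0\ \text{ if }P\in\Sigma_0,\qquad(H\vee\Gamma)[\varphi]\ge0\ \text{ if }P\in\Sigma_1.$$
*Supersolutions* are defined with lower semicontinuity, minima, $\wedge$ and the opposite inequalities. A *solution* is a function that is both.

The function $\tilde\varphi$ of Lemma 4(iii) lies below $\varphi$ near $P$. Consequently,
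$$\Gamma[\varphi](P)\le0\quad\text{whenever $\varphi$ touches a supersolution from below at }P\in\Sigma_1,\ t<T.\tag{10}$$

### 5.1. Existence result

**Theorem 11.** *Assume (H1)–(H3) and either (P) or (S). Then the lower value $W$ is deterministic and continuous, and it is the unique viscosity solution of (4). Moreover, for every family of stopping times $\tau=\tau^{u,\beta}$ with values in $[t,T]$,*
$$W(t,x)=\operatorname*{ess\,inf}_\beta\operatorname*{ess\,sup}_u\mathcal Y_{t,\tau}^{u,\beta[u]}\big[W(\tau,X_\tau^{t,x;u,\beta[u]})\big].\tag{11}$$

*Proof.* We use Theorem 13 below, whose proof does not involve the game.

**First step: barriers with the right terminal value.** For $\rho\in C^{1,2}(Q)$ with $\rho\ge0$, (H2) gives
$$\begin{aligned}G[\varphi+\rho]-G[\varphi]&\le\partial_t\rho+\tfrac12\operatorname{Tr}(\sigma\sigma^*D^2\rho)+\langle b,\nabla\rho\rangle+K|\sigma^*\nabla\rho|+K\rho,\\F[\varphi+\rho]-F[\varphi]&\le\langle\gamma,\nabla\rho\rangle+K\rho\qquad\text{on }\Sigma.\end{aligned}\tag{12}$$
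Let $\chi=\exp(\lambda(T-t)-(K+1)\phi)$. For large $\lambda$, both right sides are at most $-\chi$ when $\rho=\chi$.

Take a smooth $\tilde\Phi$ with $\Phi\le\tilde\Phi\le\Phi+\varepsilon$, and put
$$w=\tilde\Phi+\varepsilon e^{-k\phi}+M(T-t)\chi.$$
Choosing first $k$ and then $M$ large gives $F[w]\le-1$ and $G[w]\le-1$ for all controls. Then $\Gamma[w]\le-1$, so $w$ is an upper barrier with $w(T,\cdot)\le\Phi+2\varepsilon$. The symmetric construction gives $F,G\ge1$, hence $\Gamma_0\ge1$, and produces lower barriers.

Let $\overline w$ be the infimum of all upper barriers and $\underline w$ the supremum of all lower barriers. They are upper and lower semicontinuous respectively, and both equal $\Phi$ at time $T$. By Theorem 9, $\underline w\le W\le\overline w$ a.s. at every point. In particular both functions are bounded.

**Second step: the viscosity inequalities.** Suppose that $\varphi$ touches $\overline w$ from above at $P_0$ and violates Definition 10. After adding $|P-P_0|^4$, the contact is strict. For small $r$ and $\varepsilon$, the function $\varphi-\varepsilon$ is a strict supersolution on the ball $\{|P-P_0|\le r\}$, which does not meet $\{t=T\}$.

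Upper barriers are stable under minima. By compactness, after reducing $\varepsilon$, some upper barrier $w$ satisfies $w<\varphi-\varepsilon$ on $\{r/2\le|P-P_0|\le r\}$. Let $\tilde w=w\wedge(\varphi-\varepsilon)$ in the ball and $\tilde w=w$ elsewhere. This is an upper barrier, with the sets
$$K_i\cap\{\tilde w=w\}\qquad\text{and}\qquad\{|P-P_0|\le r/2,\ \varphi-\varepsilon\le w\}.$$
But $\tilde w(P_0)<\overline w(P_0)$, a contradiction. So $\overline w$ is a subsolution.

Suppose next that $\varphi$ touches $\underline w$ from below and violates Definition 10. Then either $\varphi$ or the function $\tilde\varphi$ of Lemma 4(iii) is a strict subsolution touching $\underline w$ from below. The symmetric argument gives a contradiction. So $\underline w$ is a supersolution.

**Third step: conclusion.** Theorem 13 gives $\overline w\le\underline w$. Hence $W=\overline w=\underline w$ is a deterministic continuous solution, and it is the only one.

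Apply Theorem 9 with $\xi=W(P_\tau)$. It places the right side of (11) between $\underline w(t,x)$ and $\overline w(t,x)$, which proves (11). ∎

**Remark 12.** The upper value is treated by exchanging the players and replacing $g,f,\Phi$ by $-g(P,-y,-z)$, $-f(P,-y)$, $-\Phi$. In (P), the assumption on $\Sigma_0$ then refers to $\min_v\max_uf$.

### 5.2. Uniqueness result

We use two results from Crandall, Ishii and Lions [1992]. The first is Alexandrov's theorem (their Theorem A.2): a semiconvex function has a second-order expansion almost everywhere.

The second is the theorem on sums (their Theorem 3.2). Let $w$ and $-w_2$ be upper semicontinuous on locally compact sets. Suppose that $w(x)-w_2(y)-\Psi(x,y)$ has a local maximum at a point near which $\Psi$ is $C^2$. Then, for every $\iota>0$, the closures of the superjet of $w$ and of the subjet of $w_2$ contain elements $(D_x\Psi,A_1)$ and $(-D_y\Psi,A_2)$ with
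$$\operatorname{diag}(A_1,-A_2)\le D^2\Psi+\iota I.\tag{13}$$
Our operators are continuous, so the viscosity inequalities hold for these elements.

The reduction to two boundary points in the proof below is in the spirit of Barles and Chasseigne [2024]. Critical normal slopes come from Imbert and Monneau [2017] and Lions and Souganidis [2017].

**Theorem 13.** *Assume (H1)–(H3). If $w_1$ is a subsolution and $w_2$ is a supersolution of (4), then $w_1\le w_2$.*

*Proof.* Suppose that $M=\max_Q(w_1-w_2)/\chi$ is positive, and let it be attained at $P_0$. The time coordinate of $P_0$ is less than $T$. Put $c=\frac12M\min\chi$, and choose $c'\in(0,c)$ with $K(1+\max|m|)c'\le c/4$. Set
$$w=w_1-M\chi-|P-P_0|^4+c'.$$
Then $w-w_2$ has a strict maximum $c'$ at $P_0$. By (12), $w$ satisfies the subsolution inequalities near $P_0$ with $c$ in place of $0$.

**First step: $P_0\notin\Sigma_1$.** This case is classical; compare Barles [1999]. Choose $C_0$ such that $2\langle x-y,\nabla\phi(x)\rangle\le C_0|x-y|^2$ for $x\in\partial\mathcal O$ and $y\in\overline{\mathcal O}$. Maximize $w(t,x)-w_2(s,y)-\Psi$, where
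$$\Psi=e^{-C_0(\phi(x)+\phi(y))}\frac{|x-y|^2}{\varepsilon^2}+\frac{(t-s)^2}{\varepsilon'}+q(\phi(x)-\phi(y)),\qquad q=\frac c2-\bar f(P_0,w_2(P_0)).$$
Let $\varepsilon'\to0$ and then $\varepsilon\to0$. Both points tend to $P_0$, the two function values converge, and $|x-y|=o(\varepsilon)$.

If $x\in\partial\mathcal O$, then $\langle\nabla\phi(x),D_x\Psi\rangle\le q$, so $N\le c/2+Kc'+o(1)<c$. If $y\in\partial\mathcal O$, then $-\langle\nabla\phi(y),D_y\Psi\rangle\ge q$, so $N\ge c/2+o(1)>0$. Hence $H\ge c$ at the first point and $H\le0$ at the second. Subtracting, and using (13), (H1) and (H2), we obtain
$$c\le Kc'+C|x-y|^2/\varepsilon^2+o(1),$$
a contradiction.

**Second step: doubling variables when $P_0\in\Sigma_1$.** Take $C^3$ coordinates centred at $P_0$. The last coordinate is $z=\phi$, and the others are time and $n-1$ Cartesian coordinates. From now on $x=(x',z_1)$ and $y=(y',z_2)$ denote space-time points in a small compact neighbourhood $\mathcal C\times[0,r_0]$, with $r_0\le1$.

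For a gradient $p$ and a Hessian $A$, the operators take the form
$$G=\tfrac12\operatorname{Tr}(\hat\sigma\hat\sigma^*A)+\langle\hat b,p\rangle+g(\cdot,\cdot,\hat\sigma^*p),\qquad F=\langle\hat\gamma,p\rangle+f,$$
with Lipschitz coefficients. The last components of $\hat\sigma$ and $\hat b$ are $\kappa^*$ and $m$. The last component of $\hat\gamma$ is $1$ on the boundary.

Fix an even convex function $\vartheta\in C^2(\mathbf R)$ with $\vartheta(r)=|r|$ for $|r|\ge1$. For $\delta\in(0,1)$, $0\le\alpha\le\varepsilon^2$ and $|k|\le1$, put
$$\omega=\alpha+\delta\varepsilon(z_1+z_2)^2,\qquad\varrho=\frac{z_1-z_2+k\alpha}\omega,\qquad\Theta_\alpha=\omega\,\vartheta(\varrho),$$
with $\Theta_0(0,0)=0$. Then
$$\Theta_0\ge|z_1-z_2|,\qquad\Theta_0(z,0)=\Theta_0(0,z)=z,\qquad|\Theta_\alpha-\Theta_0|\le2\alpha.$$
Consider maximum points of $w(x)-w_2(y)-\Psi(x,y)$, where
$$\Psi=\frac{|x'-y'|^2}{2\varepsilon^2}+\frac{\Theta_\alpha(z_1,z_2)}\varepsilon+l(x',y')\tag{14}$$
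and $l$ is linear with $|Dl|\le\varepsilon$. The maximum is at least $c'-C\varepsilon$. By upper semicontinuity and the strictness of the maximum at $P_0$, as $\varepsilon\to0$,
$$x,y\to0,\qquad|x-y|=o(\varepsilon),\qquad w(x)-w_2(y)\to c'.\tag{15}$$
These limits, and all $o(1)$ terms below, are uniform in $\alpha,k,l$ and the controls.

Put $\vartheta_1=\vartheta(\varrho)-\varrho\vartheta'(\varrho)\in[0,1]$. Where $\omega>0$,
$$\partial_{z_1}\Psi=\frac{\vartheta'(\varrho)}\varepsilon+2\delta(z_1+z_2)\vartheta_1,\qquad-\partial_{z_2}\Psi=\frac{\vartheta'(\varrho)}\varepsilon-2\delta(z_1+z_2)\vartheta_1.\tag{16}$$
Thus $|D\Psi|\le C/\varepsilon$ and $D_x\Psi+D_y\Psi=o(1)$ at maximum points.

*Claim.* If $\delta$ and then $\varepsilon$ are small, the inequalities $H\ge c$ at $x$ and $H\le0$ at $y$ cannot both hold for the elements (13) at a maximum point with $\omega>0$. Here we take $\iota=\varepsilon$.

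Suppose that they do. Then one pair $(u,v)$ satisfies $G\ge c$ at $x$ and $G\le0$ at $y$. By (5), there is a positive multiple $O$ of a rotation with
$$O^*\nu(y)=\nu(x),\qquad|O-I|\le C|x-y|.$$
If $\nu=0$, take $O=I$. Write $OO^*=\mu I$.

Subtract $\mu$ times the inequality at $y$ from the inequality at $x$. Apply (13) to the columns of $(\hat\sigma(x),\hat\sigma(y)O)$. By (15), the first-order terms, the terms in $g$ and the tangential second-order term contribute at most $Kc'+o(1)$.

With $\kappa_1=\kappa(x)$ and $\kappa_2=O^*\kappa(y)$, the remaining term is
$$\frac{\vartheta''(\varrho)}{2\varepsilon\omega}\Big|\kappa_1-\kappa_2-2\varrho\delta\varepsilon(z_1+z_2)(\kappa_1+\kappa_2)\Big|^2+\delta\vartheta_1|\kappa_1+\kappa_2|^2.\tag{17}$$
The choice of $O$ gives $|\kappa_1-\kappa_2|\le C(|z_1-z_2|+z_2|x-y|)$. Where $\vartheta''(\varrho)\ne0$, we have $|\varrho|\le1$ and $|z_1-z_2|\le2\omega$. Hence (17) is at most
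$$C\Big(\frac\omega\varepsilon+\frac{|x-y|^2}{\delta\varepsilon^2}+\delta\Big)=C\delta+o(1).$$
Choosing $C\delta\le c/4$ gives a contradiction and proves the claim.

It follows that every maximum point has $z_1=0$ or $z_2=0$. *When $\alpha=0$, every maximum point has $z_1=z_2=0$.* Indeed, suppose that $z_1=0<z_2$. Then $\partial_{z_1}\Psi=-1/\varepsilon$, while the tangential gradient is $o(1/\varepsilon)$. So all $F^{u,v}$ are negative at $x$, and Lemma 4(ii) gives $H\ge c$ there. This contradicts the claim. The case $z_2=0<z_1$ is excluded by the other half of Lemma 4(ii).

**Third step: ordering the normal slopes.** Fix a small $\varepsilon$. For $\xi,\zeta\in\mathbf R^n$ define
$$\hat w(\xi,z)=\max_{x'\in\mathcal C}\Big\{w(x',z)-\frac{3|x'-\xi|^2}{2\varepsilon^2}\Big\},\qquad\hat w_2(\zeta,z)=\min_{y'\in\mathcal C}\Big\{w_2(y',z)+\frac{3|y'-\zeta|^2}{2\varepsilon^2}\Big\},$$
$$\Xi_\alpha(\xi,\zeta)=\max_{z_1,z_2}\Big\{\hat w(\xi,z_1)-\hat w_2(\zeta,z_2)-\frac{\Theta_\alpha}\varepsilon\Big\}-\frac{3|\xi-\zeta|^2}{2\varepsilon^2}.$$
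The functions $\Xi_\alpha$ are semiconvex, with a constant $L$ independent of $\alpha$ and $k$. They decay quadratically at infinity and converge uniformly to $\Xi_0$ as $\alpha\to0$.

For $e\in\mathbf R^{2n}$ with $|e|<\varepsilon$, let $\pi_\alpha(e)$ be a maximum point of $\Xi_\alpha+\langle e,\cdot\rangle$. It is unique for a.e. $e$, because the maximum is a convex function of $e$. Maximizing first in $(\xi,\zeta)$ shows that the associated points $x,y$ are maximum points for a function (14), with
$$l=-\tfrac13\langle e,(2x'+y',\,x'+2y')\rangle.$$
It also gives $3(\xi-\zeta)=x'-y'+O(\varepsilon^3)$.

We need the estimate behind Jensen's lemma (Crandall, Ishii and Lions [1992, Lemma A.3]). Let $\pi,\pi'$ be maximum points for $e,e'$. Semiconvexity gives, for every $\upsilon$,
$$-\langle e,\upsilon-\pi\rangle-\tfrac L2|\upsilon-\pi|^2\le\Xi_\alpha(\upsilon)-\Xi_\alpha(\pi)\le-\langle e',\upsilon-\pi\rangle+\tfrac L2|\pi-\pi'|^2.$$
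Taking $\upsilon=\pi+(e'-e)/L$ yields $|e-e'|\le L|\pi-\pi'|$. Therefore
$$|\{e:\pi_\alpha(e)\in E\}|\le L^{2n}|E|\quad\text{for every Borel set }E.\tag{18}$$

Define Borel functions with values in $[-\infty,\infty]$ by
$$p_1(\xi)=\limsup_{z\downarrow0}\frac{\hat w(\xi,z)-\hat w(\xi,0)}z,\qquad p_2(\zeta)=\liminf_{z\downarrow0}\frac{\hat w_2(\zeta,z)-\hat w_2(\zeta,0)}z.$$
Fix $k$, put $q_k=\vartheta'(k)/\varepsilon$, and let $\alpha>0$. If the maximum has $z_1=0$, then $\varrho\le k$, so (16) gives $p_1\le q_k+2\delta z_2$ at $\pi_\alpha(e)$. If it has $z_2=0$, then $\varrho\ge k$ and $p_2\ge q_k-2\delta z_1$.

Let $\alpha\to0$ along a sequence. For a.e. $e$ we have $\pi_\alpha(e)\to\pi_0(e)$. Also $z_1,z_2\to0$, because limits of maximum points are maximum points for $\alpha=0$.

All the points $\pi_\alpha(e)$ lie in a fixed ball. By Lusin's theorem, $(p_1,p_2)$ is continuous on a compact subset of that ball whose complement has arbitrarily small measure. Together with (18), this shows that
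$$(p_1,p_2)\circ\pi_\alpha\to(p_1,p_2)\circ\pi_0\quad\text{in measure}.$$
Hence, for a.e. $e$ and every rational $k\in[-1,1]$, the point $(\xi,\zeta)=\pi_0(e)$ satisfies
$$p_1(\xi)\le q_k\quad\text{or}\quad p_2(\zeta)\ge q_k.$$
The numbers $q_k$ are dense in $[-1/\varepsilon,1/\varepsilon]$. Moreover $p_1(\xi)\le1/\varepsilon$ and $p_2(\zeta)\ge-1/\varepsilon$, since $\Theta_0(z,0)=\Theta_0(0,z)=z$. Consequently there is $q$ with
$$p_1(\xi)\le q\le p_2(\zeta),\qquad|q|\le1/\varepsilon.\tag{19}$$

**Fourth step: test functions at the two boundary points.** For rational $q'$ and large integers $j$, the function
$$\xi\mapsto\sup_{0\le z\le1/j}\{\hat w(\xi,z)-q'z\}$$
is semiconvex. If $p_1(\xi)<q'$, it equals $\hat w(\xi,0)$ at $\xi$ for large $j$. Two semiconvex functions have the same second-order expansion at a.e. point where they agree, by Alexandrov's theorem and Lebesgue's density theorem. The symmetric statements hold for $\hat w_2$.

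By (18), we can choose $e$ so that (19) holds and $(\xi,\zeta)=\pi_0(e)$ avoids all these exceptional sets. Let $(a_1,A_1)$ and $(a_2,A_2)$ be the gradients and Hessians of $\hat w(\cdot,0)$ at $\xi$ and of $\hat w_2(\cdot,0)$ at $\zeta$. Let $x=(x',0)$ and $y=(y',0)$ be the associated points. Maximality gives
$$a_i=\frac{x'-y'}{\varepsilon^2}+O(\varepsilon),\qquad\operatorname{diag}(A_1,-A_2)\le\frac3{\varepsilon^2}\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.\tag{20}$$
Put
$$\Pi_1(h)=w(x)+\langle a_1,h\rangle+\tfrac12\langle A_1h,h\rangle+\varepsilon|h|^2,$$
$$\Pi_2(h)=w_2(y)+\langle a_2,h\rangle+\tfrac12\langle A_2h,h\rangle-2\varepsilon|h|^2.$$
We have $w(x'+h,z)-w(x)\le\hat w(\xi+h,z)-\hat w(\xi,0)$, and the reverse inequality holds for $w_2$. So, in neighbourhoods of $(h,z)=0$ that depend on $q'$,
$$w(x'+h,z)\le\Pi_1(h)+q'z\qquad\text{if }q'>q,\tag{21}$$
$$w_2(y'+h,z)\ge\Pi_2(h)+\varepsilon|h|^2+q'z\qquad\text{if }q'<q.\tag{22}$$
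Let $\bar q$ be the supremum of those $q'\le1/\varepsilon$ for which $w_2(y'+h,z)\ge\Pi_2(h)+q'z$ near $0$. Then $q\le\bar q\le1/\varepsilon$. Put $\varphi_i=\Pi_i+\bar qz$. Call $u$ *degenerate* if $\{u\}\times V\subset D$.

We show that
$$\Gamma[\varphi_2](y)\le0,\qquad\text{and}\qquad\min_vG^{u,v}[\varphi_2](y)\le0\ \text{ for every degenerate }u.\tag{23}$$
The first inequality follows from (10) and continuity. If $\bar q=1/\varepsilon$, then all $F^{u,v}[\varphi_2](y)$ are positive, and Lemma 4(ii) gives the second.

Suppose that $\bar q<1/\varepsilon$ and that some degenerate $u$ has $\min_vG^{u,v}[\varphi_2](y)>0$. Choose $\theta$, then $r$, then $r'\le r$ small. On the box $\{|h|\le r,\ 0\le z\le r'\}$ consider
$$\tilde\varphi=\varphi_2+\theta z(1-2z/r').$$
By the definition of $\bar q$, we have $w_2\ge\varphi_2-\theta z$ on the box. Hence $w_2-\tilde\varphi\ge-2\theta r'$, and $w_2\ge\tilde\varphi$ on $\{z=0\}$ and on $\{z=r'\}$. By (22) with $q'=q-1$, also $w_2\ge\tilde\varphi$ on $\{|h|=r\}$ once $r'$ is small.

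For this $u$ we have $|\kappa|\le Kz$. The added term has first derivative at most $3\theta$ in absolute value, and its second derivative contributes $O(\theta r')$ to $G$. So $\min_vG^{u,v}[\tilde\varphi-a]>0$ on the box for $0\le a\le2\theta r'$.

A negative minimum of $w_2-\tilde\varphi$ would therefore contradict the interior supersolution inequality. Thus $w_2\ge\tilde\varphi$ on the box, which contradicts the definition of $\bar q$. This proves (23).

By (21), the function $\Pi_1+q'z-M'z^2$ touches $w$ from above at $x$ for all $q'>\bar q$ and $M'>0$. The last term leaves $\Gamma$ unchanged and subtracts $M'|\kappa|^2$ from $G$. Let $q'\downarrow\bar q$ and then $M'\to\infty$. Compactness of $U$ gives
$$\Gamma[\varphi_1](x)\ge c,\qquad\text{or}\qquad\min_vG^{u,v}[\varphi_1](x)\ge c\ \text{ for some degenerate }u.\tag{24}$$

**Fifth step: conclusion.** The two test functions have the same normal slope $\bar q$, and $|\bar q|\le1/\varepsilon$. By (15) and (20),
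$$G^{u,v}[\varphi_1](x)-G^{u,v}[\varphi_2](y)\le Kc'+o(1)\qquad\text{on }D,$$
$$F^{u,v}[\varphi_1](x)-F^{u,v}[\varphi_2](y)\le Kc'+o(1)\qquad\text{on }U\times V.$$
We also have $|F|\le C/\varepsilon$ and $|m(x)-m(y)|=o(\varepsilon)$. By Lemma 4(i), only $\ell\le C/\varepsilon$ matters in (3). Hence
$$\Gamma[\varphi_1](x)-\Gamma[\varphi_2](y)\le K(1+\max|m|)c'+o(1)\le c/4+o(1).$$
For small $\varepsilon$, each alternative in (24) contradicts (23). ∎

## 6. Appendix: Complementary examples

In all three examples $\gamma=\nabla\phi$ and $\Phi=0$. After a translation, the data satisfy the assumptions of Xiao and Tian [2017]. The conclusions hold both for progressive controls and for step controls.

**Example 14 (the Neumann condition fails).** Let $\mathcal O=(0,1)$, $\phi=x(1-x)$ and $U=\{-1,1\}$, and let $V$ be a single point. Take
$$\sigma=0,\qquad b=-1,\qquad g=u,\qquad f=-u.$$
The state moves to $0$ and stays there. From then on $d\eta=ds$, and the two costs cancel. Thus
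$$W(t,x)=\min(x,T-t).$$
The function $\varphi=0$ touches $W$ from below at $(t,0)$, but $H[\varphi]=N[\varphi]=1$. So $W$ is not a supersolution of the Neumann problem, contrary to Theorem 21 of Xiao and Tian.

Theorem 11 applies with $\Sigma_1=\Sigma$. The operators are
$$H=\varphi_t-\varphi_x+1,\qquad\Gamma=\varphi_t\ \text{ at }x=0,\qquad\Gamma=H\ \text{ at }x=1.\tag{25}$$

Now impose at the boundary only $\max_u(G\vee F)\ge0$ for test functions from above and $\max_u(G\wedge F)\le0$ for test functions from below. Every function $W+\lambda(T-t-x)^+$ with $0\le\lambda\le2$ is then a solution. Indeed, it decreases at rate one along the characteristics, which gives both inequalities for $x>0$. At $x=0$, test functions from above have $\max_uF\ge2-\lambda$, and those from below have $G+F\le-\lambda$. So these weaker inequalities do not determine the value.

**Example 15 (the parameter $\ell$ is needed).** Keep the same interval and $\sigma=0$. Let $U=\{1,2\}$, $V=\{-1,1\}$, and
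$$(b,g,f)=(-1,1,-1)\ \text{ if }u=1,\qquad(b,g,f)=(v,v,2)\ \text{ if }u=2.$$
Write $p=\varphi_x$. The lower and upper Hamiltonians both equal
$$\varphi_t+\max(1-p,-|1+p|)=\varphi_t+1-p.$$
At $x=0$, the control $u=1$ contributes $\varphi_t$ to $\Gamma$. For $u=2$,
$$\Gamma_\ell^{2,1}=\varphi_t+(1+p-\ell),\qquad\Gamma_\ell^{2,-1}\le\varphi_t-(1+p-\ell),$$
so $\Gamma=\varphi_t$. At $x=1$, the control $u=1$ contributes $H$, and $\Gamma_\ell^{2,-1}<H$. The operators are therefore those of (25), and Theorem 11 gives $W=\min(x,T-t)$.

At $x=0$ we have $H[0]=1$ and $\max_u\min_v(G+m^-F)[0]=1$. So $W$ does not satisfy the boundary condition $\max_u\min_v(G+m^-F)=0$.

This game also has no value. Let player I answer $v$ by $u=1$ when $v=-1$ and $X>0$, and by $u=2$ otherwise. The state is then the reflected path with velocity $v$, so this is a nonanticipative strategy. It earns at rate at least one. The upper value at $(t,0)$ is thus at least $T-t$, whereas $W(t,0)=0$. This happens although Isaacs' condition holds for both $G$ and $F$; compare Remark 24 of Xiao and Tian.

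**Example 16 (a structure condition is needed).** Let $\mathcal O\subset\mathbf R^2$ be smooth, bounded and convex, with $\overline{\mathcal O}\cap\{|x_2|\le1\}=[0,1]\times[-1,1]$. Take $d=1$, $b=(-1,0)^*$ and $\sigma=(x_2,0)^*$, with the controls and costs of Example 14. For $|x_2|<1$ the second coordinate is constant, and the game is one-dimensional.

For $x_2=0$, Example 14 gives $W(t,(0,0))=0$. For $x_2\ne0$, Theorem 11 applies to the one-dimensional game, with $\Sigma_0=\Sigma$ in (P) and $\Sigma_1=\Sigma$ in (S). Its equation is the same as for the uncontrolled costs $g=f=1$. Hence
$$W(t,(0,x_2))=T-t+\mathbf E[\eta_T]\ge T-t.$$
So $W$ is discontinuous at $(t,(0,0))$ for every $t<T$. At that point $\kappa=x_2$ has an isolated zero along $\partial\mathcal O$, and (5) fails.

## References

Barles, G., 1999. Nonlinear Neumann boundary conditions for quasilinear degenerate elliptic equations and applications. J. Differential Equations 154, 191–224.

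Barles, G., Chasseigne, E., 2018. An illustrated guide of the modern approaches of Hamilton–Jacobi equations and control problems with discontinuities. arXiv:1812.09197.

Barles, G., Chasseigne, E., 2024. Some comparison results for first-order Hamilton–Jacobi equations and second-order fully nonlinear parabolic equations with Ventcell boundary conditions. arXiv:2405.01899.

Biswas, A., Ishii, H., Saha, S., Wang, L., 2017. On viscosity solution of HJB equations with state constraints and reflection control. SIAM J. Control Optim. 55, 365–396.

Bouchard, B., 2008. Optimal reflection of diffusions and barrier options pricing under constraints. SIAM J. Control Optim. 47, 1785–1813.

Buckdahn, R., Li, J., 2008. Stochastic differential games and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations. SIAM J. Control Optim. 47, 444–475.

Buckdahn, R., Li, J., Li, Y., 2026. Stochastic differential games with random coefficients and state constraints: associated stochastic Hamilton–Jacobi–Bellman–Isaacs equations with Neumann boundary conditions. arXiv:2610.28062.

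Cardaliaguet, P., Plaskacz, S., 2000. Invariant solutions of differential games and Hamilton–Jacobi–Isaacs equations for time-measurable Hamiltonians. SIAM J. Control Optim. 38, 1501–1520.

Crandall, M. G., Ishii, H., Lions, P.-L., 1992. User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. 27, 1–67.

Dupuis, P., Ishii, H., 1993. SDEs with oblique reflection on nonsmooth domains. Ann. Probab. 21, 554–580.

Fleming, W. H., Souganidis, P. E., 1989. On the existence of value functions of two-player, zero-sum stochastic differential games. Indiana Univ. Math. J. 38, 293–314.

Imbert, C., Monneau, R., 2017. Flux-limited solutions for quasi-convex Hamilton–Jacobi equations on networks. Ann. Sci. Éc. Norm. Supér. 50, 357–448.

Ishii, H., 1987. Perron's method for Hamilton–Jacobi equations. Duke Math. J. 55, 369–384.

Krasovskii, N. N., Subbotin, A. I., 1988. Game-Theoretical Control Problems. Springer, New York.

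Li, J., Tang, S., 2015. Optimal stochastic control with recursive cost functionals of stochastic differential systems reflected in a domain. ESAIM Control Optim. Calc. Var. 21, 1150–1177.

Lions, P.-L., 1985. Neumann type boundary conditions for Hamilton–Jacobi equations. Duke Math. J. 52, 793–820.

Lions, P.-L., Souganidis, P. E., 2017. Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions. Rend. Lincei Mat. Appl. 28, 807–816.

Lions, P.-L., Sznitman, A.-S., 1984. Stochastic differential equations with reflecting boundary conditions. Comm. Pure Appl. Math. 37, 511–537.

Lundström, N. L. P., Önskog, T., 2019. Stochastic and partial differential equations on non-smooth time-dependent domains. Stochastic Process. Appl. 129, 1097–1131. arXiv:1503.05433.

Marín-Rubio, P., Real, J., 2004. Some results on stochastic differential equations with reflecting boundary conditions. J. Theoret. Probab. 17, 705–716.

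Pardoux, E., Zhang, S., 1998. Generalized BSDEs and nonlinear Neumann boundary value problems. Probab. Theory Related Fields 110, 535–558.

Sîrbu, M., 2014. Stochastic Perron's method and elementary strategies for zero-sum differential games. SIAM J. Control Optim. 52, 1693–1711.

Xiao, L., Tian, D., 2017. Stochastic differential games with state constraints and Isaacs equations with nonlinear Neumann problems. arXiv:1705.04221.
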